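# The Stability Threshold of Random Meta-Ecosystems on Arbitrary Dispersal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispersal between dissimilar habitat patches can stabilize a community that violates May's complexity bound in every patch. For the random matrix model of Gravel, Massol and Leibold, the stability threshold is known in the limits of very slow and very fast all-to-all dispersal. We determine it for every undirected network and all dispersal rates. The largest real part of an eigenvalue of the Jacobian concentrates at the point where an explicit nonnegative matrix, indexed by the patches, has spectral radius one. The error bounds do not depend on the network, and the number of patches may be almost exponential in the number of species. On vertex-transitive networks the criterion is a closed formula in the Laplacian eigenvalues. On all networks, the threshold is a convex, nonincreasing function of the dispersal rates.

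## 1 Introduction

May (1972) modelled the Jacobian of a large community by a random matrix. If each species regulates itself at rate $m$ and its interactions have total variance $\sigma^2$, the community is stable for $\sigma<m$ and unstable for $\sigma>m$. Real communities, however, occupy many patches, with different interactions in each.

Gravel et al. (2016) therefore coupled $N$ such matrices, with correlation $\gamma$ between patches, by all-to-all dispersal at rate $d$. They obtained the criterion $\sigma<m+d$ for small $d$, and $\sigma\sqrt{\gamma+(1-\gamma)/N}<m$ as $d\to\infty$. To our knowledge, the threshold at a general rate, and its dependence on the arrangement of the patches, have remained open.

We resolve this problem, which has a parallel in federated learning. Schnoor et al. (2026) study a block-diagonal random matrix plus a graph Laplacian. They encode its second moments in a nonnegative $N\times N$ matrix $J$ of squared resolvent blocks, and they use the signs of the Laplacian to make their concentration constants independent of the graph. Their blocks are sample covariances, and their $J$ always has spectral radius below one. The meta-ecosystem Jacobian has the same shape with non-Hermitian blocks. We show that the spectral radius of the analogous $J$ can now reach one, and that stability is lost exactly there. The paper makes three contributions.

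- We locate the right edge of the spectrum from both sides, uniformly over networks, rates and patch parameters (Section 3.3).
- We obtain a closed criterion for homogeneous landscapes, which joins the two limits of Gravel et al. (Section 3.2).
- We prove that additional dispersal never raises the threshold, that it has diminishing returns, and that all-to-all dispersal is optimal for statistically identical patches (Sections 3.1 and 4).

**Related work.** Baron and Galla (2020) treat local dispersal with the same interactions everywhere, so that spatial modes decouple. They point out that the model of Gravel et al. has no spatial arrangement. Nauta and De Domenico (2024) study which features of a dispersal network favour stability. Roy et al. (2020) analyse multi-patch Lotka–Volterra dynamics by mean-field methods.

For a fixed number of blocks, Alt et al. (2019) confine the eigenvalues of such matrices to a deterministic pseudospectrum. The inequalities of Brailovskaya and van Handel (2024) give pseudospectral enclosures that also apply to growing $N$. Enclosures cannot prove instability. For that one usually needs the limiting eigenvalue distribution, which has recently been obtained for fixed matrix polynomials (Han, 2026a,c; Collins et al., 2026) and for band matrices (Han, 2026b). For growing networks even this would not suffice, since the unstable eigenvalues may form only a fraction $1/N$ of the spectrum.

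Our upper bound uses norms of matrix powers, following Geman (1986), and the graph-sum inequality of Mingo and Speicher (2012). Our lower bound rests on an anti-concentration lemma built from a derivative comparison of Kane (2011). It needs no least singular value estimate.

## 2 Setup and Assumptions

Section 2.1 defines the Jacobian, Section 2.2 separates two kinds of landscape, and Section 2.3 states the conditions on the interaction graph.

### 2.1 The Meta-Ecosystem Jacobian

There are $S$ species and $N$ patches. Individuals move between patches $i\ne j$ at rate $a_{ij}=a_{ji}\ge0$. The Laplacian $L$ has entries $L_{ij}=-a_{ij}$ and $L_{ii}=\sum_{j\ne i}a_{ij}$, and eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. Patch $i$ has self-regulation $m_i\in\mathbb R$. We put
$$H=\operatorname{diag}(m_1,\dots,m_N)+L,\qquad h=\lambda_{\min}(H).$$

A matrix $B\in\{0,1\}^{S\times S}$ records which species act on which, and $\Delta$ bounds its degrees. Let $Z^{(0)},\dots,Z^{(N)}$ be independent $S\times S$ matrices of independent real standard Gaussians. The interactions in patch $i$ are
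$$X^{(i)}=\Delta^{-1/2}\,B\circ\big(\sigma_0Z^{(0)}+\sigma_iZ^{(i)}\big),$$
where $\circ$ is the entrywise product. Here $\sigma_0\ge0$ scales the component shared by all patches and $\sigma_i>0$ the local one. The Jacobian and its spectral abscissa are
$$\mathbf A=\mathbf X-\mathbf H,\qquad \alpha(\mathbf A)=\max\{\operatorname{Re}z:z\text{ is an eigenvalue of }\mathbf A\},$$
with $\mathbf X=\operatorname{blockdiag}(X^{(1)},\dots,X^{(N)})$ and $\mathbf H=H\otimes I_S$. The system is stable if $\alpha(\mathbf A)<0$.

We write $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|_{L^p}$ for moment norms. The letters $c,C$ denote positive absolute constants.

### 2.2 Homogeneous and Heterogeneous Landscapes

**Homogeneous landscapes.** The patches are *statistically identical* if $m_i=m$, $\sigma_0^2=\gamma\sigma^2$ and $\sigma_i^2=(1-\gamma)\sigma^2$, with $0\le\gamma<1$. The landscape is *homogeneous* if, in addition, every spectral projector of $L$ has constant diagonal. This holds on all vertex-transitive networks.

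**Heterogeneous landscapes.** The parameters $m_i$, $\sigma_i$ and $a_{ij}$ are arbitrary. The network need not be connected, and neither its degrees nor its rates are bounded.

### 2.3 Interaction Graph and Assumptions

Our small parameter is
$$\delta=\big(\log(NS)/\Delta\big)^{1/20}.$$

**Assumption 1 (Normalization).** All row and column sums of $B$ are at most $\Delta$, where $2\le\Delta\le S$. Time is scaled so that $\sigma_0^2+\sigma_i^2\le1$ for $i=1,\dots,N$.

**Assumption 2 (Closed walks).** For every even $n\ge2$, $\operatorname{tr}B^n\ge S^{-2}\big((1-\delta)\Delta\big)^n$.

Assumption 2 is used only for instability. It holds if all row sums are at least $(1-\delta)\Delta$ and either $B$ is symmetric or $B^2$ has no zero entry. In the first case $\operatorname{tr}B^n\ge\rho(B)^n$, and in the second $\operatorname{tr}B^n\ge\mathbf 1^\top B^{n-2}\mathbf 1$. May's random interaction graph with fixed connectance therefore satisfies it with probability tending to one, taking $\Delta$ to be the largest degree. Our results then apply conditionally on $B$.

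## 3 Theoretical Main Results

We define the deterministic threshold in Section 3.1. Sections 3.2 and 3.3 identify it with the edge of the spectrum.

### 3.1 Preparations

For $x>\sigma_0-h$, let $G_x=(xI+H)^{-1}$ and define $J(x)\in\mathbb R^{N\times N}$ by
$$J(x)_{ij}=\sigma_i\sigma_j\sum_{r\ge1}\sigma_0^{2r-2}\big((G_x^{\,r})_{ij}\big)^2.\tag{1}$$
For independent patches ($\sigma_0=0$), this is $J(x)_{ij}=\sigma_i\sigma_j(G_x)_{ij}^2$. Let $D$ be the diagonal matrix on $\mathbb R^N\otimes\mathbb R^N$ whose entry at the pair $(i,j)$ is the covariance
$$K_{ij}=\sigma_0^2+\sigma_i^2\,\mathbb 1\{i=j\}.$$

**Proposition 1 (Existence, monotonicity and convexity).** The equation $\rho(J(x))=1$ has a unique solution $\lambda_*>\sigma_0-h$. Whenever $xI+H\succ0$,
$$x\ge\lambda_*\iff(xI+H)\otimes(xI+H)\succeq D,\tag{2}$$
and the difference of these two matrices is singular at $x=\lambda_*$. As a function of $H$, the number $\lambda_*$ is convex, and it is nonincreasing in the semidefinite order.

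### 3.2 Stability Threshold: Homogeneous Case

**Corollary 2 (Homogeneous threshold).** Consider homogeneous landscapes satisfying Assumptions 1 and 2, with $\log(NS)=o\big(\Delta/(\log\Delta)^{40}\big)$. Let $m_c>\sqrt\gamma\,\sigma$ solve
$$\frac1N\sum_{k=1}^N\frac{(1-\gamma)\sigma^2}{(m_c+\lambda_k)^2-\gamma\sigma^2}=1.\tag{3}$$
Then $\alpha(\mathbf A)-(m_c-m)\to0$ in probability.

Thus $m_c$ is the self-regulation required for stability. For $\gamma=0$, equation (3) has the form of the edge equation for a deformed Ginibre matrix (Khoruzhenko, 1996). The same form defines the Larkin mass of an elastic manifold (Ben Arous et al., 2024).

**Special case.** For all-to-all dispersal with $a_{ij}=d/(N-1)$, equation (3) becomes
$$\frac1{m_c^2-\gamma\sigma^2}+\frac{N-1}{\big(m_c+\frac{Nd}{N-1}\big)^2-\gamma\sigma^2}=\frac N{(1-\gamma)\sigma^2}.\tag{4}$$
It gives $m_c=\sigma-d+O(d^2)$ as $d\to0$, and $m_c\to\sigma\sqrt{\gamma+(1-\gamma)/N}$ as $d\to\infty$. These are the two criteria of Gravel et al. (2016).

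### 3.3 Stability Threshold: Heterogeneous Case

**Theorem 3 (Heterogeneous threshold).** There are absolute constants $c,C>0$ such that the following hold for every landscape satisfying Assumption 1.

(a) If $\delta\le c$, then with probability at least $1-2/\Delta$,
$$\alpha(\mathbf A)\le\lambda_*+2\delta.$$

(b) If Assumption 2 holds and $\sqrt\delta\log\Delta\le c$, then with probability at least $1-6/\Delta$,
$$\alpha(\mathbf A)\ge\lambda_*-C\sqrt\delta\log\Delta.$$

At fixed connectance, $\alpha(\mathbf A)-\lambda_*$ therefore tends to zero for every sequence of networks with $N\le\exp(S^{1-\varepsilon})$, for any fixed $\varepsilon>0$. Part (a) needs only $\log N=o(S)$.

The proof expands $e^{t\mathbf A}$ in powers of $\mathbf X$. The signs of the Laplacian make all coefficients nonnegative. We bound the fourth moments of this expansion by those of a single isolated patch, which gives (a). For (b), we bound the second moment of the truncated trace from below. An anti-concentration lemma then shows that $\operatorname{tr}e^{t\mathbf A}$ is large with high probability.

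**Remark 4 (Range and scope).** The conclusion fails when $\log N$ is a large multiple of $S$. Take $B=\mathbf 1\mathbf 1^\top$, $H=0$, $\sigma_0=0$ and $\sigma_i=1$, so that $\lambda_*=1$. With probability at least $e^{-CS}$, a given block has $X^{(i)}_{11}\ge10$ while the rest of it has norm at most 3. By the Bauer–Fike theorem and continuity, that block has an eigenvalue within 3 of $X^{(i)}_{11}$. If $N\ge e^{2CS}$, then $\alpha(\mathbf A)\ge7$ with probability tending to one.

Part (b) falls short of the range of (a) by a power of $\log\Delta$, and we have not optimized the exponents. We do not treat non-Gaussian weights, correlated predator–prey pairs, directed dispersal or species-dependent rates.

## 4 Examples

**Diminishing returns.** Raising a rate $a_{ij}$ adds a positive semidefinite matrix to $H$. By Proposition 1, $\lambda_*$ is convex and nonincreasing in the rates. Allocating a budget of corridors is thus a convex program. Gravel et al. report that stabilization is greatest at intermediate dispersal. Such an optimum must arise outside this large-$S$ Jacobian model, for instance through the dependence of the equilibrium on dispersal.

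**The best network.** For statistically identical patches, relabelling the network leaves $\lambda_*$ unchanged. Averaging $L$ over all relabellings gives all-to-all dispersal with $d=\operatorname{tr}L/N$. By convexity, no network with this mean rate has a lower threshold than (4). As $N\to\infty$, the solution of (4) tends to $\max\{\sigma-d,\sqrt\gamma\,\sigma\}$.

**The weakest patch.** Testing (2) on $e_i\otimes e_i$ gives
$$\lambda_*\ge\max_i\big(\sqrt{K_{ii}}-m_i-L_{ii}\big).$$
One poorly connected patch can therefore destabilize an arbitrarily large landscape.

**A ring.** Take $\gamma=0$ and nearest-neighbour rate $a$, and let $N\to\infty$. The sum in (3) becomes an elementary integral, and the stability condition is
$$\sigma^2<\frac{\big(m(m+4a)\big)^{3/2}}{m+2a}.$$
For large $a$, the admissible $\sigma^2$ exceeds May's value $m^2$ by the factor $4\sqrt{a/m}$, to leading order.

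## References

Alt, J., Erdős, L., Krüger, T. and Nemish, Y. (2019). Location of the spectrum of Kronecker random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.* 26.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Baron, J. and Galla, T. (2020). Dispersal-induced instability in complex ecosystems. *Nat. Commun.* 11, 6032.

Ben Arous, G., Bourgade, P. and McKenna, B. (2024). Landscape complexity beyond invariance and the elastic manifold. *Comm. Pure Appl. Math.* 77.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

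Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W. and Zhong, P. (2026). Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

Geman, S. (1986). The spectral radius of large random matrices. *Ann. Probab.* 14.

Gravel, D., Massol, F. and Leibold, M. (2016). Stability and complexity in model meta-ecosystems. *Nat. Commun.* 7, 12457.

Han, Y. (2026a). Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664.

Han, Y. (2026b). The circular law for non-Hermitian random band matrices: optimal bandwidth, periodic profile and discrete law. arXiv:2609.01295.

Han, Y. (2026c). Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints. arXiv:2611.20657.

Kane, D. (2011). A small PRG for polynomial threshold functions of Gaussians. *FOCS*.

Khoruzhenko, B. (1996). Large-$N$ eigenvalue distribution of randomly perturbed asymmetric matrices. *J. Phys. A* 29.

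May, R. (1972). Will a large complex system be stable? *Nature* 238.

Mingo, J. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.

Nauta, J. and De Domenico, M. (2024). Topological conditions drive stability in meta-ecosystems. arXiv:2405.05390.

Roy, F., Barbier, M., Biroli, G. and Bunin, G. (2020). Complex interactions can create persistent fluctuations in high-diversity ecosystems. *PLoS Comput. Biol.* 16.

Schnoor, E., Tiomoko, M. and Jung, A. (2026). A large-dimensional analysis of least-squares federated learning via generalized total variation minimization. arXiv preprint.

Trotter, H. (1984). Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Adv. Math.* 54.

## Appendix A. The Deterministic Threshold

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$, and let $U$ be the isometry $e_i\mapsto e_i\otimes e_i$. Then
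$$D=\sigma_0^2I+U\Sigma^2U^\top,\tag{5}$$
and $0\preceq D\preceq I$ under Assumption 1.

*Proof of Proposition 1.* For $x>\sigma_0-h$, the matrix $M(x)=(xI+H)^{\otimes2}-\sigma_0^2I$ is positive definite and strictly increasing in $x$. A Neumann series and the identity $U^\top(G\otimes G)U=G\circ G$ give
$$J(x)=\Sigma U^\top M(x)^{-1}U\Sigma.$$
Hence $\rho(J(x))$ is continuous and decreases strictly to zero.

Let $u$ be a unit eigenvector of $H$ for $h$. As $x\downarrow\sigma_0-h$, the eigenvalue of $M(x)$ on $u\otimes u$ tends to zero. Since $\Sigma U^\top(u\otimes u)\ne0$, we get $\rho(J(x))\to\infty$. This proves existence and uniqueness.

By Schur complements, $J(x)\preceq I$ is equivalent to $M(x)\succeq U\Sigma^2U^\top$, and likewise for the strict inequalities. This gives (2) for $x>\sigma_0-h$, and the singularity at $\lambda_*$. For $-h<x\le\sigma_0-h$ both sides of (2) are false, as testing on $u\otimes u$ shows.

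Monotonicity follows from (2), because $0\prec F\preceq F'$ implies $F^{\otimes2}\preceq F'^{\otimes2}$. Together with $\lambda_*(H+sI)=\lambda_*(H)-s$, it gives continuity.

For convexity, let $F,F'\succ0$ satisfy $F^{\otimes2}\succeq D$ and $F'^{\otimes2}\succeq D$. The matrix geometric mean $\#$ is symmetric and monotone, lies below the arithmetic mean, and factorizes over tensor products (Ando, 1979). Therefore
$$\tfrac12(F\otimes F'+F'\otimes F)\succeq(F\#F')^{\otimes2}=F^{\otimes2}\#F'^{\otimes2}\succeq D.$$
It follows that $\big(\tfrac12(F+F')\big)^{\otimes2}\succeq D$. Taking $F=\lambda_*(H)I+H$ and $F'=\lambda_*(H')I+H'$ proves midpoint convexity, and hence convexity. ∎

## Appendix B. Series Decomposition and Moment Bounds

Replacing $H$ by $H+\lambda_*I$ shifts $\alpha(\mathbf A)$ and $\lambda_*$ equally. Here and in Appendix D.1 we thus assume $\lambda_*=0$, so that $h>0$ and $H\otimes H\succeq D$. We also assume $\delta\le1$.

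### B.1 The series

The Dyson expansion is $e^{t\mathbf A}=\sum_{n\ge0}\mathbf T_n(t)$, with
$$\mathbf T_n(t)=\int e^{-t_0\mathbf H}\mathbf Xe^{-t_1\mathbf H}\cdots\mathbf Xe^{-t_n\mathbf H}\,dt_1\cdots dt_n.$$
The integral runs over $t_0,\dots,t_n\ge0$ with sum $t$. In particular,
$$\|\mathbf T_n(t)\|\le e^{-ht}(t\|\mathbf X\|)^n/n!.\tag{6}$$

The off-diagonal entries of $H$ are nonpositive, so the entries of $e^{-tH}$ lie in $[0,1]$. Every entry of $\mathbf T_n(t)$ is therefore a polynomial with nonnegative coefficients in the entries of the $Z^{(i)}$. Monomials in independent standard Gaussians have nonnegative expectation. Raising the coefficients of such a polynomial cannot lower its $L^2$ or $L^4$ norm. We call this property *positivity*.

Bandeira and van Handel (2016) prove $\mathbb E\|B\circ Z^{(0)}\|\le C(\sqrt\Delta+\sqrt{\log S})$ under our degree bound. Each $\|X^{(i)}\|$ is a $\Delta^{-1/2}$-Lipschitz function of the Gaussians, and $\log(NS)\le\Delta$. Gaussian concentration and a union bound give an absolute $C_1\ge1$ with
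$$\mathbb P(\|\mathbf X\|>C_1)\le e^{-\Delta},\qquad\big\|\,\|\mathbf X\|\,\big\|_{L^{2\Delta}}\le C_1.\tag{7}$$
Put $C_2=e^2C_1$. On the event $\|\mathbf X\|\le C_1$, (6) gives
$$\Big\|e^{t\mathbf A}-\sum_{n\le k}\mathbf T_n(t)\Big\|\le e^{-k}\qquad\text{for all integers }k\ge C_2t.\tag{8}$$

### B.2 Comparison with a single patch

**Lemma 5 (Mingo and Speicher, 2012).** Take a connected directed multigraph, with loops allowed, whose underlying undirected graph has no bridge. Attach an $N\times N$ matrix $M_e$ to each edge $e=(e^-,e^+)$. Then, summing over all labellings $\iota$ of the vertices by $1,\dots,N$,
$$\Big|\sum_\iota\prod_e(M_e)_{\iota(e^-)\iota(e^+)}\Big|\le N\prod_e\|M_e\|.$$

**Lemma 6 (One patch).** Let $\Xi$ be a $p\times p$ matrix of independent $\mathcal N(0,1/p)$ variables, and let $1\le n<p$. Then
$$\mathbb E\|\Xi^ne_1\|^4\le\big(1+C\sqrt{n/p}\big)^{4n}.$$

*Proof.* We use Householder reduction, as Trotter (1984) does for symmetric matrices. Orthogonal conjugations fixing $e_1$ bring $\Xi$ to upper Hessenberg form. The resulting entries are independent. They are $\mathcal N(0,1/p)$ on and above the diagonal, and distributed as $\chi_{p-j}/\sqrt p$ at position $(j+1,j)$.

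Only the leading $(n+1)\times(n+1)$ block enters $\|\Xi^ne_1\|$. Its norm is at most its largest subdiagonal entry plus the norm of its upper triangle. This bound is a $2p^{-1/2}$-Lipschitz function of standard Gaussians, with mean at most $1+C\sqrt{n/p}$. By Gaussian concentration, its $L^{4n}$ norm obeys a bound of the same form. ∎

**Proposition 7 (Fourth moments).** There is an absolute $c_0>0$ such that, for $0\le n\le c_0\delta^{16}\Delta$ and $t\ge0$, every entry of $\mathbf T_n(t)$ has $L^4$ norm at most $(NS)^3e^{\delta t}$.

*Proof.* The case $n=0$ is immediate, so let $n\ge1$. Put
$$G=(\delta I+H)^{-1},\qquad W=G\otimes G,\qquad Q=W^{1/2}DW^{1/2},\qquad q=\|Q\|.$$
We have $W^{-1}\succeq H\otimes H+\delta^2I\succeq(1+\delta^2)D$. With (5), this gives
$$q\le e^{-\delta^2/2},\qquad\|G\|\le\delta^{-1},\qquad\sigma_0^2\|G\|^2\le q,\qquad\|W^{1/2}U\Sigma\|^2\le q.\tag{9}$$

In the integral for $\mathbf T_n(t)$, bound the entry of $e^{-t_0H}$ by 1. Insert the factor $e^{\delta(t-t_1-\dots-t_n)}\ge1$ and integrate each variable over $[0,\infty)$. Then bound the entry of the last factor $G$ by $\delta^{-1}$. This shows that each $S\times S$ block of $\mathbf T_n(t)$ is dominated coefficientwise by $\delta^{-1}e^{\delta t}Y$, where
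$$Y=\sum_{i_1,\dots,i_n}G_{i_1i_2}\cdots G_{i_{n-1}i_n}\,X^{(i_1)}\cdots X^{(i_n)}.$$
By positivity, it suffices to bound $\sum_{s,s'}\mathbb EY_{ss'}^4$.

This sum involves four *strands* of $n$ Gaussian factors. We denote the factors by $(a,l)$, for $1\le a\le4$ and $1\le l\le n$. Their covariances are
$$\mathbb E\,X^{(i)}_{sr}X^{(j)}_{s'r'}=K_{ij}\,\Delta^{-1}B_{sr}\,\mathbb 1\{s=s',\,r=r'\}.$$
Wick's formula therefore gives
$$\sum_{s,s'}\mathbb EY_{ss'}^4=\sum_\pi\mathsf S(\pi)\,\mathsf P(\pi).$$
Here $\pi$ runs over the pairings of the $4n$ factors, $\mathsf S$ is the sum over species indices, and $\mathsf P$ is the sum over patch indices.

*The species sum.* Factor $(a,l)$ leads from index position $l-1$ to index position $l$ of strand $a$. Identify the four initial positions with each other, and likewise the four final positions. For every pair in $\pi$, identify its two starting positions and its two ending positions.

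The resulting $v(\pi)$ classes are the vertices of a connected graph whose $2n$ edges are the pairs. Put $\chi=2n+1-v(\pi)\ge0$. Summing along a spanning tree gives
$$\mathsf S(\pi)\le S\Delta^{v(\pi)-1}\Delta^{-2n}=S\Delta^{-\chi}.\tag{10}$$

*Ladders.* If $\pi$ contains both $\{(a,l),(a',l')\}$ and $\{(a,l+1),(a',l'+1)\}$, call the second pair the successor of the first. A *ladder* is a maximal run of successive pairs. Let $\nu$ be the number of ladders. Their lengths sum to $2n$.

At least $v(\pi)-2$ classes contain no initial or final position, and each of these has an outgoing edge. Suppose that $v_1$ of them have exactly one. Each such class consists of two positions and links a pair to its successor, so $\nu\le2n-v_1$. Counting outgoing edges gives $2n\ge2(v(\pi)-2)-v_1$. Hence
$$\nu\le2\chi+2.\tag{11}$$

*The patch sum.* A ladder of length $\ell$ contributes $D(WD)^{\ell-1}$, acting on the patch indices of its two rails. Expand by (5) and sort the terms by the first and last occurrence of $U\Sigma^2U^\top$:
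$$D(WD)^{\ell-1}=\sigma_0^2(\sigma_0^2W)^{\ell-1}+\sum_{\substack{u,w\ge0\\u+w<\ell}}(\sigma_0^2W)^u\,UR_{\ell-u-w}U^\top(\sigma_0^2W)^w.\tag{12}$$
Here $R_1=\Sigma^2$, and $R_j=\Sigma^2U^\top W^{1/2}Q^{j-2}W^{1/2}U\Sigma^2$ for $j\ge2$. By (9), $\|R_j\|\le q^{j-1}$. There are at most $2\ell^2$ terms in (12).

Choose one term for each ladder. The result is a graph sum, formed as follows.

- A factor $\sigma_0^2W$ acts as $\sigma_0G$ on each rail separately.
- A factor $UR_jU^\top$ creates two vertices joined by an edge carrying $R_j$. Both rails enter the first vertex and leave from the second.
- Each strand starts and ends at one common root vertex, attached through the matrix $\mathbf 1\mathbf 1^\top$ of norm $N$. Summing over the root label multiplies the value by $N$.
- Each stretch of a strand between consecutive vertices is an edge, carrying the product of the matrices along it.

The two rails of a ladder run in the same direction. Hence every edge lies on a directed closed walk through the root, and the graph has no bridge.

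Exactly $4(n-1)-2(2n-\nu)=2\nu-4$ factors $G$ lie outside the ladders. Lemma 5 and (9) give
$$\mathsf P(\pi)\le N^8\delta^{-2\nu}\prod_{\text{ladders}}2\ell^2q^{\ell-1}\le N^8\Lambda^\nu e^{-\delta^2n/2},\qquad\Lambda=30\delta^{-6}.\tag{13}$$
The second inequality uses $2\ell^2e^{-\delta^2(\ell-1)/2}\le30\delta^{-4}e^{-\delta^2\ell/4}$.

*Summation.* Let $p=\lfloor\Delta/\Lambda^2\rfloor$. For small $c_0$ we have $n/p\le Cc_0\delta^4<1$. By (10), (11) and (13),
$$\sum_{s,s'}\mathbb EY_{ss'}^4\le N^8S\Lambda^2e^{-\delta^2n/2}\sum_\pi p^{-\chi}.$$
The same Wick expansion, applied to the matrix $\Xi$ of Lemma 6, yields
$$\sum_\pi p^{-\chi}=\frac1p\sum_{s,s'}\mathbb E(\Xi^n)_{ss'}^4\le\mathbb E\|\Xi^ne_1\|^4\le e^{\delta^2n/2}$$
when $c_0$ is small enough. The fourth moment of an entry of $\mathbf T_n(t)$ is thus at most $900\,\delta^{-16}N^8Se^{4\delta t}$. Since $\delta^{-16}\le c_0\Delta\le c_0S$, the claim follows. ∎

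## Appendix C. Anti-Concentration

For a Gaussian polynomial of degree $k$, the inequality of Carbery and Wright (2001) loses a factor $(Ck)^k$. We can afford only $e^{o(k)}$. A fourth moment bound provides this improvement.

**Lemma 8.** Let $f$ be a real polynomial of degree at most $k$ in a standard Gaussian vector $x$. Suppose that $\|f\|_{L^2}=1$ and $\|f\|_{L^4}\le e^b$, where $1\le b\le k$. Let $e^{-b}\le\eta\le1/2$. Then, with probability at least $1-5\eta$,
$$|f(x)|\ge\exp\big(-C\sqrt{kb}\,\log(k/\eta)\big).$$

*Proof.* Write $|\nabla^jf|$ for the Euclidean norm of the tensor of $j$th derivatives.

*Some derivative of low order is large.* By the Paley–Zygmund inequality, the set $\Omega=\{|f|\ge1/2\}$ has probability at least $e^{-5b}$. Gaussian concentration for $\operatorname{dist}(x,\Omega)$ shows that its mean is at most $\sqrt{10b}$. It also shows that $\operatorname{dist}(x,\Omega)\le r:=5\sqrt b$ with probability at least $1-\eta$.

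The Hermite expansion gives $\mathbb E|\nabla^jf|^2\le k^j$. By Markov's inequality, with probability at least $1-\eta$ we have $|\nabla^jf(x)|\le e^b(2\sqrt k)^j$ for all $j\ge1$. On these two events, Taylor's formula gives
$$\frac12\le\sum_{j\ge0}|\nabla^jf(x)|\,\frac{r^j}{j!}.$$
The terms with $j>j_0:=\lceil4er\sqrt k\rceil$ sum to at most $e^b2^{-j_0}\le1/4$. Therefore
$$|\nabla^jf(x)|\ge e^{-r}/4\quad\text{for some }j\le\min(j_0,k).\tag{14}$$

*The value controls the derivatives.* This step follows Kane (2011). Let $P$ be a polynomial of degree at most $k$, let $y$ be an independent copy of $x$, and let $0<\varepsilon\le1$. We claim that
$$\mathbb P\big(|\langle\nabla P(x),y\rangle|>5k^2\varepsilon^{-1}|P(x)|\big)\le\varepsilon.\tag{15}$$
Put $\phi(\theta)=P(x\cos\theta+y\sin\theta)$. By rotation invariance, the law of $(\phi(\theta),\phi'(\theta))$ does not depend on $\theta$, so we may take $\theta$ uniform. The function $e^{ik\theta}\phi(\theta)$ is a polynomial in $e^{i\theta}$. Unless it vanishes identically, it has at most $2k$ roots $\zeta$, and
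$$|\phi'/\phi|\le k+\sum_\zeta|e^{i\theta}-\zeta|^{-1}.$$
With probability at least $1-\varepsilon$, every root is at distance at least $\varepsilon/(2k)$ from $e^{i\theta}$. This proves (15).

Next, contracting a nonzero tensor $T$ with $y$ gives $|Ty|^2/|T|^2=\sum_lw_l\xi_l^2$. Here the $\xi_l$ are independent standard Gaussians, and the weights $w_l\ge0$ sum to one. An exponential Markov bound yields
$$\mathbb P(|Ty|<\varepsilon|T|)\le e\prod_l(1+2w_l/\varepsilon^2)^{-1/2}\le2\varepsilon.\tag{16}$$

Take $\varepsilon=\eta/k^2$ and independent copies $y_1,\dots,y_k$ of $x$. Put $f_j=\nabla^jf(x)[y_1,\dots,y_j]$. Apply (15) to each $f_{j-1}$, conditionally on $y_1,\dots,y_{j-1}$. Apply (16) to the at most $k^2$ contractions that form $f_1,\dots,f_k$. With probability at least $1-3\eta$,
$$\varepsilon^j|\nabla^jf(x)|\le|f_j|\le(5k^2/\varepsilon)^j|f(x)|\qquad\text{for all }j\le k.$$
Together with (14), this gives $|f(x)|\ge\big(\eta^2/(5k^6)\big)^{j_0}e^{-r}/4$, as required. ∎

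## Appendix D. Stability Threshold: Heterogeneous and Homogeneous Cases

### D.1 Heterogeneous case

We keep $\lambda_*=0$ and write $\beta=\log(NS)=\delta^{20}\Delta$. The hypothesis of either part lets us assume that $\delta$ is below any given absolute constant.

*Proof of Theorem 3(a).* Take $t=\beta/\delta^2$ and $k=\lceil C_2t\rceil$. Then $k+1\le c_0\delta^{16}\Delta\le S$. Summing Proposition 7 over all entries and all $n\le k$ gives
$$\mathbb E\Big\|\sum_{n\le k}\mathbf T_n(t)\Big\|\le(NS)^6e^{\delta t}.$$
By Markov's inequality, (7) and (8), with probability at least $1-2/\Delta$,
$$e^{t\alpha(\mathbf A)}\le\|e^{t\mathbf A}\|\le2(NS)^7e^{\delta t}.$$
Thus $\alpha(\mathbf A)\le\delta+8\delta^2\le2\delta$. ∎

*Proof of Theorem 3(b).* Let $n$ be the smallest even integer with $n\ge\beta/\delta$, so that $NS\le e^{\delta n}$.

*A time with a large second moment.* We claim that there are an absolute $c_1\in(0,1]$, a deterministic $t\in[c_1n,\,n/\delta^2]$ and an index $n'\in\{0,n\}$ such that
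$$\|\operatorname{tr}\mathbf T_{n'}(t)\|_{L^2}\ge e^{-3\delta n}.\tag{17}$$
If $h\le\delta$, take $t=n$ and $n'=0$, since $\operatorname{tr}\mathbf T_0(t)\ge e^{-ht}$.

Suppose that $h>\delta$, and put $g(t)=\|\operatorname{tr}\mathbf T_n(t)\|_{L^2}$. Minkowski's inequality gives
$$\int_0^\infty g(t)\,dt\ge\big\|\operatorname{tr}\mathbf H^{-1}(\mathbf X\mathbf H^{-1})^n\big\|_{L^2}.$$
Expand the square of the right side by Wick's formula. All terms are nonnegative, because $H^{-1}$ has nonnegative entries. Keep only the pairing that matches the two traces factor by factor. With $W_0=H^{-1}\otimes H^{-1}$ and $Q_0=W_0^{1/2}DW_0^{1/2}$, its value is
$$\operatorname{tr}\big[(B/\Delta)^n\big]\cdot\operatorname{tr}\big[W_0(DW_0)^n\big]=\operatorname{tr}\big[(B/\Delta)^n\big]\cdot\operatorname{tr}\big[W_0Q_0^n\big].$$
Since $D\preceq I$, we have $W_0\succeq Q_0$. Proposition 1 gives $\|Q_0\|=1$. The last trace is therefore at least $\operatorname{tr}Q_0^{n+1}\ge1$. By Assumption 2,
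$$\int_0^\infty g\ge S^{-1}(1-\delta)^{n/2}\ge e^{-2\delta n}.$$

On the other hand, (6) and (7) give $g(t)\le NSe^{-\delta t}(C_1t)^n/n!$. For small $c_1$ and $\delta$, it follows that
$$\int_0^{c_1n}g\le NS\,n\,(eC_1c_1)^n\le e^{-n},\qquad\int_{n/\delta^2}^\infty g\le NS\,e^{-n/(2\delta)}C_1^n(2/\delta)^{n+1}\le e^{-n}.$$
Some $t$ in the remaining interval thus has $g(t)\ge\delta^2e^{-2\delta n}/(2n)$. Since $2n/\delta^2\le\Delta\le e^{\delta n}$, this proves (17).

*From moments to an eigenvalue.* Fix this $t$, and set
$$k=\max\{n,\lceil C_2t\rceil\},\qquad f=\sum_{j\le k}\operatorname{tr}\mathbf T_j(t).$$
Then $t\le k\le Ct\le C'\delta^{17}\Delta$, so Proposition 7 applies to every term. With positivity, (17) and $n\le t/c_1$, we obtain
$$e^{-C\delta t}\le\|f\|_{L^2}\le\|f\|_{L^4}\le(NS)^5e^{\delta t}\le e^{C\delta t}.$$

Apply Lemma 8 to $f/\|f\|_{L^2}$ with $\eta=1/\Delta$ and $b=C_3\delta t$. For a large absolute $C_3$ the moment condition holds, and $b\ge\delta n\ge\log\Delta\ge1$. For small $\delta$ we also have $b\le k\le\Delta$. Hence, with probability at least $1-5/\Delta$,
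$$|f|\ge\exp\big(-Ct\sqrt\delta\log\Delta\big).$$
If the constant $c$ of the theorem is small, the right side is at least $2e^{-t/2}$.

By (7) and (8), with probability at least $1-1/\Delta$,
$$|\operatorname{tr}e^{t\mathbf A}-f|\le NSe^{-k}\le e^{-t/2}.$$
On both events,
$$NS\,e^{t\alpha(\mathbf A)}\ge|\operatorname{tr}e^{t\mathbf A}|\ge\tfrac12\exp\big(-Ct\sqrt\delta\log\Delta\big).$$
Taking logarithms and using $\log(2NS)\le C\delta t$ completes the proof. ∎

### D.2 Homogeneous case

*Proof of Corollary 2.* The spectral projectors of $L$ have constant diagonal. Thus, for every $i$,
$$\sum_j\big((G_x^{\,r})_{ij}\big)^2=(G_x^{\,2r})_{ii}=\frac1N\sum_{k=1}^N(x+m+\lambda_k)^{-2r}.$$
Summing the geometric series in (1), every row of $J(x)$ has sum
$$\frac1N\sum_{k=1}^N\frac{(1-\gamma)\sigma^2}{(x+m+\lambda_k)^2-\gamma\sigma^2}.$$
Since $J(x)$ is nonnegative, this common row sum is its spectral radius. Hence $\lambda_*=m_c-m$. The growth condition is equivalent to $\sqrt\delta\log\Delta\to0$, so Theorem 3 applies. ∎
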